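# A SHORT PROOF OF THE INHERITANCE OF STRONG DUALITY FOR SEMIDEFINITE PROGRAMS WITH NONEMPTY COMPACT OPTIMAL SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gally, Pfetsch, and Ulbrich showed that a zero duality gap and a nonempty compact optimal set pass from a semidefinite program to its feasible subproblems in a branch-and-bound tree. We give a short self-contained proof. Its only existence argument is the minimization of a quadratic function over the positive semidefinite matrices of trace one, and it treats the primal and dual forms alike. The original statements need a nondegeneracy condition on the added constraint. In primal form, a newly introduced diagonal entry must occur in the constraint. In dual form, compactness of the enlarged optimal slack set requires the constraint vector to lie in the range of the constraint operator. We show that both conditions are necessary and settle the remaining cases.

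## 1. Introduction

Mixed-integer semidefinite programs model problems such as truss design, sparse regression, and graph partitioning. A branch-and-bound method for them solves a tree of semidefinite programs (SDPs), each obtained from its parent by adding a linear constraint. Such a step can destroy strong duality, see Friberg [3]. The main theorem of Gally, Pfetsch, and Ulbrich [4, Theorem 1] rules this out when the parent has no duality gap and a nonempty compact optimal set: a feasible subproblem then has the same two properties. Their Corollary 1 specializes the result to linear equations and inequalities, and their Theorem 2 is the version in dual form.

The proof in [4] uses two limit arguments with normalized unbounded sequences, strict separation of two unbounded sets, linear programming duality, and an argument that a multiplier is nonzero. The dual form is then converted to primal form, and the theorem is applied up to $n+1$ times.

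The result can also be assembled from general duality theory. It is known that a nonempty bounded optimal set excludes a duality gap, see Rockafellar [11, Theorem 30.4], Trnovská [12], and Kim and Kojima [6, Corollary 1.2]. One route obtains a dual Slater point for the parent from a theorem of the alternative, see Luo et al. [8]. It then carries this point over to the subproblem, as in [4, Proposition 3], and applies the Slater duality theorem. Another route combines a closedness theorem for linear images of cones [11, Theorem 9.1] with the duality theorem for closed cones, see Barvinok [2] and Ajayi et al. [1]. In both routes, the work lies in the quoted theorems.

The purpose of this paper is a short proof that quotes none of them. In Section 3, we prove a theorem of the alternative in a few lines and associate a subspace with each objective level of the subproblem. In Section 4, one application of the alternative to this subspace gives the zero gap, attainment, and compactness together. In Section 5, the orthogonal complement of the same subspace gives the dual form. Strong duality for the parent is not needed as a hypothesis.

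The statements in [4] require two corrections. Theorem 1 there allows an arbitrary added constraint matrix of order $n+1$, but it is false when the last diagonal entry of this matrix vanishes; even a duality gap can occur. The compactness assertion of Theorem 2 fails when the added constraint vector lies outside the range of the constraint operator. We prove both theorems in all other cases and analyze the exceptions in Section 6. Corollary 1 of [4] and the zero gap assertion of its Theorem 2 are proved for every added constraint.

The tools are classical. Lemma 1 is the semidefinite version of Gordan's theorem [5], proved by the nearest point argument familiar from von Neumann and Morgenstern [13]. The ray argument in Theorem 1 is taken from [4], and homogenization is standard, see Ye et al. [14]. The closest method known to us is that of Lovász [7], who derives Slater duality from the homogeneous alternative by means of block matrices. Conic versions of Gordan's theorem are also used in [1] for bounded feasible sets, and by Nesterov [9] for a homogenized primal-dual system with prescribed gap. Our contribution is to apply the alternative directly to the subproblem, in such a way that its only degenerate outcome is a ray in the optimal set of the parent. No Slater point has to be transferred, no image of a cone has to be proved closed, and no second separation is needed.

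## 2. Notation

Let $S_n$ be the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{Tr}(AB)$ and associated norm $\|\cdot\|$. Positive semidefiniteness and definiteness are written $X\succeq0$ and $X\succ0$. The leading $n\times n$ block of $X$ is $X_{[n]}$, and $\operatorname{Diag}(\cdot)$ forms a block diagonal matrix.

Given $C,A_1,\dots,A_m\in S_n$ and $b\in\mathbb R^m$, put $\mathcal A(X):=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y:=\sum_i y_iA_i$. The parent problems are

$$
\text{(P)}\quad p^*:=\inf\{C\bullet X:\mathcal A(X)=b,\ X\succeq0\},\qquad
\text{(D)}\quad d^*:=\sup\{b^\top y: C-\mathcal A^*y\succeq0\},
$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. We call $Z=C-\mathcal A^*y$ the *slack* of $y$. A feasible point is *strictly feasible* if $X\succ0$ or $Z\succ0$, respectively. As in [4], *strong duality* means $p^*=d^*$.

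If a diagonal entry of a positive semidefinite matrix vanishes, so do its row and column. Moreover, the spectral theorem gives

$$
Z\bullet X\ \ge\ \lambda_{\min}(Z)\operatorname{Tr}(X)\ \ge\ \lambda_{\min}(Z)\,\|X\|\ \ge\ 0\qquad\text{for } X,Z\succeq0. \tag{1}
$$

If $\mathcal A(X)=b$ and $Z$ is the slack of $y$, then

$$
Z\bullet X=C\bullet X-b^\top y. \tag{2}
$$

Weak duality, $d^*\le p^*$, follows from (1) and (2).

## 3. A Theorem of the Alternative

**Lemma 1.** *Let $L$ be a linear subspace of $S_k$. Then $L$ contains a positive definite matrix, or $L^\perp$ contains a nonzero positive semidefinite matrix.*

*Proof.* Let $\pi$ be the orthogonal projection onto $L$. Choose $W$ minimizing $\|\pi(W)\|^2$ over the compact convex set $\{W\succeq0:\operatorname{Tr}(W)=1\}$, and put $M:=\pi(W)$. If $M=0$, then $W\in L^\perp$. Otherwise, let $v$ be any unit vector. The derivative of the minimized function at $W$ in the feasible direction $vv^\top-W$ is $2M\bullet(vv^\top-W)$, and it is nonnegative. Hence $v^\top Mv\ge M\bullet W=\|M\|^2>0$, so $M\succ0$. □

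In the next two sections, the subproblem and its dual form a pair (P₊), (D₊) of the same shape as (P), (D). We denote their data by $\hat C\in S_N$, $\hat{\mathcal A}$, $\hat b$ and their optimal values by $p_+^*$, $d_+^*$. For $\gamma\in\mathbb R$, let $L_\gamma\subseteq S_{N+2}$ be the subspace of all matrices

$$
M(y,t):=\operatorname{Diag}\big(t\hat C-\hat{\mathcal A}^*y,\ \ \hat b^\top y-t\gamma,\ \ t\big),
$$

where the vector $y$ and the scalar $t$ are arbitrary. If $W\in S_{N+2}$ has diagonal blocks $X\in S_N$ and $\tau,\sigma\in\mathbb R$, then

$$
M(y,t)\bullet W=y^\top\big(\tau\hat b-\hat{\mathcal A}(X)\big)+t\big(\hat C\bullet X-\tau\gamma+\sigma\big).
$$

Consequently,

$$
W\in L_\gamma^\perp\quad\Longleftrightarrow\quad \hat{\mathcal A}(X)=\tau\hat b\ \text{ and }\ \hat C\bullet X=\tau\gamma-\sigma. \tag{3}
$$

## 4. Adding a Constraint in Primal Form

Let $N\in\{n,n+1\}$, $A_{m+1}\in S_N$, and $b_{m+1}\in\mathbb R$. The subproblem is

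$$
\text{(P}_+)\qquad \inf\{C\bullet X_{[n]}:\ \mathcal A(X_{[n]})=b,\ \ A_{m+1}\bullet X=b_{m+1},\ \ X\in S_N,\ X\succeq0\}.
$$

Thus $\hat C\bullet X=C\bullet X_{[n]}$, the system $\hat{\mathcal A}(X)=\hat b$ consists of all $m+1$ equations, and (D₊) is the corresponding dual. The case $N=n+1$, which leaves room for a slack variable, is the setting of [4, Theorem 1].

**Theorem 1.** *Let the optimal set of (P) be nonempty and compact. If $N=n+1$, assume that $(A_{m+1})_{NN}\ne0$. Then $p_+^*=d_+^*$, and (D₊) is strictly feasible. If (P₊) is feasible, its optimal set is nonempty and compact.*

*Proof.* We claim that for every $\gamma\in\mathbb R$ one of the following holds:

(a) (P₊) has a feasible point of value at most $\gamma$;

(b) (D₊) has a strictly feasible point of value greater than $\gamma$.

Apply Lemma 1 to $L_\gamma$. If some $M(y,t)$ is positive definite, then $t>0$ and $y/t$ gives (b). Otherwise there is a nonzero $W\succeq0$ whose diagonal blocks $X,\tau,\sigma$ satisfy (3). If $\tau>0$, then $X/\tau$ gives (a).

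Suppose that $\tau=0$. Then $R:=X_{[n]}\succeq0$ satisfies $\mathcal A(R)=0$ and $C\bullet R=-\sigma\le0$. If $X^*$ is optimal for (P), so is $X^*+\lambda R$ for all $\lambda\ge0$. Compactness forces $R=0$, and hence $\sigma=0$. If $N=n+1$, the only entry of $X$ that can still be nonzero is $X_{NN}$, and it vanishes because $A_{m+1}\bullet X=0$. Thus $W$ has zero diagonal, contradicting $W\ne0$. This proves the claim.

Taking leading blocks shows that $p_+^*\ge p^*>-\infty$. For every real $\gamma<p_+^*$, (a) is impossible, so (b) holds. Hence (D₊) is strictly feasible and, by weak duality, $d_+^*=p_+^*$.

If (P₊) is feasible, take $\gamma=p_+^*$. Now (b) is impossible, so (a) provides an optimal solution. Finally, fix a feasible $y$ for (D₊) with slack $\hat Z\succ0$. By (1) and (2), every optimal $X$ satisfies $\lambda_{\min}(\hat Z)\|X\|\le p_+^*-\hat b^\top y$. The optimal set is closed, so it is compact. □

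**Corollary 1.** *Let the optimal set of (P) be nonempty and compact. Add finitely many constraints of the form $B\bullet X\le\beta$, $B\bullet X\ge\beta$, or $B\bullet X=\beta$, with $B\in S_n$. If the resulting problem is feasible, then it satisfies strong duality and has a nonempty compact optimal set.*

*Proof.* For an inequality, apply Theorem 1 with $N=n+1$ and $A_{m+1}=\operatorname{Diag}(B,\pm1)$. For an equation, use $N=n$ and $A_{m+1}=B$. All intermediate problems are feasible, so the constraints can be added one at a time. Projection onto the leading block preserves compactness. □

*Remark 1.*

(1) Theorem 1 also covers an infeasible subproblem. In this case, it says that $d_+^*=\infty$.

(2) The inheritance statement contains the Slater duality theorem. Indeed, let (P) be feasible and let $y_0$ have slack $Z_0\succ0$. The problem $\inf\{Z_0\bullet X:X\succeq0\}$ has optimal set $\{0\}$ and no gap. Adding the equations $\mathcal A(X)=b$ produces (P) and (D), up to the constant $b^\top y_0$ in the objectives and a translation of $y$. Corollary 1 therefore gives $p^*=d^*$ and a nonempty compact optimal set for (P). Any self-contained proof of inheritance thus proves Slater duality as well, which is why we have not quoted that theorem.

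## 5. Adding a Constraint in Dual Form

Now let $a\in\mathbb R^m$ and $c\in\mathbb R$, and consider the subproblem

$$
\text{(D}_+)\qquad \sup\{b^\top y:\ C-\mathcal A^*y\succeq0,\ \ a^\top y\le c\}.
$$

Its data are $\hat C=\operatorname{Diag}(C,c)$, $\hat{\mathcal A}^*y=\operatorname{Diag}(\mathcal A^*y,a^\top y)$, and $\hat b=b$. Its slacks are $\hat Z=\operatorname{Diag}(Z,c-a^\top y)$, and (P₊) now denotes the corresponding primal problem. This is the setting of [4, Theorem 2].

**Theorem 2.** *Let the set of optimal slacks of (D) be nonempty and compact, and let $a\in\operatorname{Range}(\mathcal A)$. Then $p_+^*=d_+^*$, and (P₊) is strictly feasible. If (D₊) is feasible, its set of optimal slacks $\hat Z$ is nonempty and compact.*

*Proof.* We claim that for every $\gamma\in\mathbb R$ one of the following holds:

(a) (D₊) has a feasible point of value at least $\gamma$;

(b) (P₊) has a strictly feasible point of value less than $\gamma$.

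Apply Lemma 1 to $L_\gamma^\perp$. If this subspace contains some $W\succ0$, then $X/\tau$ gives (b) by (3). Otherwise some $M(y,t)$ is nonzero and positive semidefinite. If $t>0$, then $y/t$ gives (a).

Suppose that $t=0$. Then $-\mathcal A^*y\succeq0$ and $b^\top y\ge0$. If $y^*$ is optimal for (D), so is $y^*+\lambda y$ for all $\lambda\ge0$. Hence $b^\top y=0$, and compactness forces $\mathcal A^*y=0$. Writing $a=\mathcal A(Y)$, we also get $a^\top y=Y\bullet\mathcal A^*y=0$. Thus $M(y,0)=0$, a contradiction. This proves the claim.

We have $d_+^*\le d^*<\infty$. For every real $\gamma>d_+^*$, (b) must hold. Hence (P₊) is strictly feasible and $p_+^*=d_+^*$.

If (D₊) is feasible, then (a) must hold for $\gamma=d_+^*$, so the optimum is attained. Fix a feasible $X\succ0$ for (P₊). By (2), the optimal slacks form the closed set

$$
\{\hat Z\in\hat C+\operatorname{Range}(\hat{\mathcal A}^*):\ \hat Z\succeq0,\ \ \hat Z\bullet X=\hat C\bullet X-d_+^*\}.
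$$

It is bounded by (1), with the roles of the two matrices exchanged. □

*Remark 2.*

(1) The theorem can be iterated along feasible subproblems, since $\operatorname{Range}(\hat{\mathcal A})=\operatorname{Range}(\mathcal A)$. Reversed inequalities follow by a change of sign, and an equation is a pair of inequalities.

(2) If the $A_i$ are linearly independent, the range condition holds for every $a$. The map from $y$ to its slack is then affine and injective, so the optimal vectors $y$ also form a compact set.

## 6. The Degenerate Cases

It remains to treat the constraints that are admitted in [4] but excluded from Theorems 1 and 2. The proofs above do not depend on this section. We begin with the primal form.

**Proposition 1.** *In the setting of Section 4, let the optimal set of (P) be nonempty and compact, let $N=n+1$, and let*

$$
A_{m+1}=\begin{pmatrix}B&g\\ g^\top&0\end{pmatrix}.
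$$

*Suppose that (P₊) is feasible. Then its optimal set is empty or unbounded. Moreover, $p_+^*=d_+^*$ if and only if at least one of the following holds:*

*(i) $g=0$;*

*(ii) $Xg\ne0$ for some feasible point $X$ of (P);*

*(iii) $B\bullet X=b_{m+1}$ for some optimal solution $X$ of (P).*

*Proof.* Increasing $X_{NN}$ preserves feasibility and the objective value, which proves the first assertion.

If $g=0$, both optimal values agree with those obtained by adding the equation $B\bullet X=b_{m+1}$ in $S_n$. They are equal by Theorem 1.

Let $g\ne0$. Every slack of (D₊) has last diagonal entry zero, so feasibility forces $y_{m+1}=0$. Hence $d_+^*=d^*$. Also $d^*=p^*$, by Theorem 1 with the trivial equation $0\bullet X=0$. Since $p_+^*\ge p^*$, it remains to decide when $p_+^*=p^*$.

Suppose that $X$ satisfies (ii), and let $X^*$ be optimal for (P). For $0<\varepsilon<1$, the matrix $Y:=(1-\varepsilon)X^*+\varepsilon X$ is feasible for (P), and $g^\top Yg>0$. Choose $s$ with $B\bullet Y+2s\,g^\top Yg=b_{m+1}$. Then

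$$
\begin{pmatrix}I_n& sg\end{pmatrix}^{\!\top}Y\begin{pmatrix}I_n& sg\end{pmatrix}
$$

is feasible for (P₊) and has value $C\bullet Y$. Letting $\varepsilon\to0$ gives $p_+^*=p^*$.

If (ii) fails, then every $X\succeq0$ in $S_{n+1}$ with $\mathcal A(X_{[n]})=b$ satisfies $g^\top X_{[n]}g=0$, and so has $(g^\top,0)^\top$ in its kernel. The added constraint therefore reduces to $B\bullet X_{[n]}=b_{m+1}$. Thus $p_+^*$ is the value of (P) with this equation added. This value is attained by Corollary 1, so it equals $p^*$ exactly when (iii) holds. □

*Example 1.* A standard example of a duality gap, of the kind studied by Pataki [10], violates all three conditions. For $n=2$, the problem

$$
\inf\{X_{22}:X_{11}=0,\ X\succeq0\}
$$

has optimal set $\{0\}$ and $p^*=d^*=0$. Pass to $S_3$ and add $X_{22}+2X_{13}=1$. Since $X_{11}=0$ implies $X_{13}=0$, we get $p_+^*=1$. The dual is

$$
\sup\left\{y_2:\begin{pmatrix}-y_1&0&-y_2\\0&1-y_2&0\\-y_2&0&0\end{pmatrix}\succeq0\right\},
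$$

and its value is $0$. Hence [4, Theorem 1] does not hold for arbitrary $A_{m+1}\in S_{n+1}$.

In dual form, the excluded constraints never create a gap.

**Proposition 2.** *In the setting of Section 5, let the set of optimal slacks of (D) be nonempty and compact, and let $a\notin\operatorname{Range}(\mathcal A)$. Then $p_+^*=d_+^*=d^*$. The set of matrices $Z=C-\mathcal A^*y$ with $y$ optimal is the same for (D₊) as for (D), but the set of optimal slacks $\hat Z$ of (D₊) is unbounded.*

*Proof.* Since $\operatorname{Range}(\mathcal A)=(\ker\mathcal A^*)^\perp$, there is an $h$ with $\mathcal A^*h=0$ and $a^\top h\ne0$. Finiteness of $d^*$ implies $b^\top h=0$. By moving any optimal solution of (D) along $h$, we can give $c-a^\top y$ any prescribed value without changing $Z$ or the objective. This proves $d_+^*=d^*$ and both assertions about the slacks.

Padding feasible points of (P) with zeros shows that $p_+^*\le p^*$. Theorem 2 with the trivial inequality $0^\top y\le0$ gives $p^*=d^*$. Weak duality now yields $p_+^*=d_+^*$. □

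The same argument gives a zero gap and an unchanged set of optimal $Z$ when the equation $a^\top y=c$ is added.

*Remark 3.* We read "compact optimal set" in [4] as including nonemptiness, as the proof there does by choosing an optimal solution. This reading is necessary. Over $S_3$, the problem $\inf\{X_{11}:X_{12}=1,\ X\succeq0\}$ has $p^*=d^*=0$ and no optimal solution. After adding $X_{22}\le1$, the optimal value $1$ is attained on an unbounded set, because $X_{33}$ can be increased freely.

## 7. Conclusions

The inheritance theorem of [4] reduces to a single alternative for the subspace $L_\gamma$. A nonempty compact optimal set of the parent excludes the degenerate outcome, provided that the added constraint satisfies the condition of Theorem 1 or Theorem 2. Varying $\gamma$ then gives the zero gap, attainment, and compactness. Propositions 1 and 2 show that these conditions describe exactly the added constraints for which a feasible subproblem inherits all three properties.
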